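\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cv}{\mathcal{C}}

\begin{document}

\begin{frontmatter}
\title{Phase Retrieval of Bandlimited Signals Using the Morlet Wavelet Alone at Two or Three Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we prove that the magnitudes of the Morlet wavelet transform at any three distinct scales, sampled on $(4B)^{-1}\Z$, determine every complex signal in $PW_B^2$ up to a global phase. No companion wavelet is needed, which answers a question of Liu, Ning, Wu and Zhang. Two scales suffice when $B$ does not exceed an explicit threshold, and for every $B$ any two scales determine all signals outside a closed subspace of infinite codimension. For bounded bandlimited signals, we characterize the sets of scales that give uniqueness. The proofs rest on a uniqueness theorem for arbitrary filters that are analytic and zero-free on the frequency band. This theorem contains the earlier Morlet--companion result and also applies to a large class of other wavelets.
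\end{abstract}
\end{frontmatter}

\section{Introduction}

Wavelet analysis grew out of the seismic studies of Morlet and his collaborators \cite{Morlet}. It describes a signal by its correlations with shifted and rescaled copies of one function. In audio processing, often only the moduli of these correlations are kept \cite{MW}.

Phase retrieval asks whether the moduli of linear measurements identify a signal up to a unimodular constant. For bandlimited signals and finitely many convolution measurements, positive answers are known when the filters are related in a special way, for instance by an exponential factor \cite{Walker,WFB,Wel} or by derivatives or finite differences \cite{McD,JR,LLW}.

For wavelets, Mallat and Waldspurger showed in 2015 that two scales of the Cauchy wavelet determine an analytic signal \cite{MW}. In 2023, Alaifari, Bartolucci and Wellershoff treated a class that includes the Morlet wavelet, using infinitely many scales and real bandlimited signals \cite{ABW}; see \cite{ABW2} for sign retrieval without a bandlimit. In 2026, F\"uhr proved that there exist wavelets whose full continuous transform does phase retrieval on $L^2$ \cite{Fuhr}. The work closest to ours is that of Liu, Ning, Wu and Zhang \cite{LNWZ}, also from 2026. They recover complex bandlimited signals from one Morlet scale together with a companion wavelet, designed so that Wellershoff's Gabor theorem \cite{Wel} applies. They ask whether the Morlet magnitudes suffice by themselves.

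We answer this question with at most three scales. As in \cite{LNWZ}, a wavelet is a nonzero $\psi\in L^1(\R)$ with $\widehat\psi(0)=0$, and
\[
\W_\psi f(b,a)=a^{-1/2}\int_\R f(x)\overline{\psi\Bigl(\frac{x-b}{a}\Bigr)}\,dx,\qquad b\in\R,\ a>0.
\]
Unless stated otherwise, $\psi$ is the Morlet wavelet
\[
\psi(x)=\pi^{-1/4}\bigl(e^{it_0x}-e^{-t_0^2/2}\bigr)e^{-x^2/2},
\]
for which
\begin{equation}\label{eq:morlet}
\widehat\psi(\xi)=\sqrt2\,\pi^{1/4}e^{-t_0^2/2}e^{-2\pi^2\xi^2}\bigl(e^{2\pi t_0\xi}-1\bigr).
\end{equation}
We take $t_0>0$. The case $t_0<0$ follows by conjugating the wavelet and the signals.

Our main result, Theorem~\ref{thm:main}, concerns the samples of $|\W_\psi f(\cdot,a)|$ on $(4B)^{-1}\Z$, where $f$ is a complex square-integrable signal of bandwidth $B$. Any three scales determine $f$ up to a global phase. Two scales $a_1<a_2$ do so if $B\le B_*$, where $B_*$ maximizes $\widehat\psi(a_2\xi)/\widehat\psi(a_1\xi)$. For larger $B$, they still determine an open dense set of signals. For bounded signals the threshold $B_*$ is exact (Theorem~\ref{thm:bounded}). Theorem~\ref{thm:general} gives uniqueness from finitely many scales for every wavelet whose Fourier transform, near the origin, is analytic and has a modulus that is not even.

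The quotient of two dilates of \eqref{eq:morlet} is not an exponential, so the argument of \cite{MW,Wel}, which compares zeros using two parallel lines, is not available. We study the two ends of the spectrum instead. Working inwards from the ends of a support is an old idea, present in Titchmarsh's convolution theorem and in the Volterra equations and recursive algorithms of optical phase retrieval \cite{Ferwerda,Fienup}. The difficulty here is that $\widehat f$ may be arbitrarily flat or oscillatory at these ends. We overcome it by finding complex points near which several entire functions, including two Wronskians, all behave like exponentials. This step is in the spirit of Wiman--Valiron theory \cite{Hayman}.

The plan of the paper is the following. Section 2 fixes notation and prepares the tools. Section 3 proves the uniqueness theorem for analytic filters. Section 4 applies it to wavelets, discusses sharpness and compares the outcome with earlier results. Section 5 gives our conclusions.

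\section{Preliminaries}

\subsection{Basic notation and definitions}

The following conventions are used throughout.

$\bullet$ We put $e_\xi(z)=e^{2\pi i\xi z}$ and $\widehat f(\xi)=\int_\R f(x)e^{-2\pi ix\xi}\,dx$, with the usual extension to tempered distributions. The spectrum of $f$ is $\operatorname{supp}\widehat f$.

$\bullet$ For a compact interval $I$ and $p\in\{2,\infty\}$, let
\[
PW_I^p=\{f\in L^p(\R):\operatorname{supp}\widehat f\subset I\},\qquad PW_B^p=PW^p_{[-B,B]}.
\]
These spaces consist of entire functions and are closed under differentiation. Moreover, $PW_I^2\subset PW_I^\infty$.

$\bullet$ We write $f\sim g$ if $f=cg$ for a constant $c$ with $|c|=1$.

$\bullet$ For nonzero $F\in PW_I^\infty$, the smallest point of the spectrum is denoted by $\alpha(F)$. We also put $F^*(z)=\overline{F(\bar z)}$, so that $F^*\in PW_{-I}^\infty$.

$\bullet$ We set $E_I(z)=\max_{\xi\in I}|e_\xi(z)|$. The open disc with centre $c$ and radius $R$ is $\Delta(c,R)$, and $dA$ is area measure.

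$\bullet$ A function $m$ is analytic on $I$ if it is holomorphic in a complex neighbourhood of $I$. If $\widehat F$ is a distribution supported in $I$, we define
\[
\Cv_mF(z)=\bigl\langle\widehat F,\ \xi\mapsto m(\xi)e_\xi(z)\bigr\rangle,
\]
so that $\widehat{\Cv_mF}=m\widehat F$. The operator $\Cv_m$ commutes with complex translations. If $F\in PW_I^\infty$, $k\in L^1(\R)$ and $\widehat k=m$ near $I$, then $\Cv_mF=F*k$.

$\bullet$ If $m$ has no zero on $I$, we put $\ell_m=(\log|m|)'=\operatorname{Re}(m'/m)$ on $I$. In this case $\Cv_m$ is a bijection of $PW_I^\infty$ that preserves spectra.

\subsection{Auxiliary results}

We need two classical facts on growth. They follow from the Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{Hor} and the theory of the Phragm\'en--Lindel\"of indicator \cite[Chapters 5--7]{Boas}. The existence of the limit in (ii) is the Ahlfors--Heins theorem \cite{AH}.

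\begin{proposition}\label{prop:growth}
Let $F\in PW_I^\infty$ be nonzero.\\
(i) $|F(z)|\le\|F\|_\infty E_I(z)$ for all $z\in\C$.\\
(ii) For every $\theta\in(0,\pi)$,
\[
\limsup_{r\to\infty}\frac{\log|F(re^{i\theta})|}{r}=-2\pi\alpha(F)\sin\theta,
\]
and for almost every $\theta$ the upper limit is a limit.
\end{proposition}

Part (ii) gives Titchmarsh's formula $\alpha(FG)=\alpha(F)+\alpha(G)$. Part (i), applied to the smallest interval containing the spectrum, gives
\begin{equation}\label{eq:growth}
|F(w+z)|\le\|F\|_\infty\,|e_{\alpha(F)}(w)|\,E_I(z),\qquad \operatorname{Im}w\ge0,\ z\in\C.
\end{equation}

We pass from samples to the whole line in the standard way, as in \cite{ABW,Wel}.

\begin{lemma}\label{lem:sampling}
Let $F,G\in PW_B^\infty$ satisfy $|F|=|G|$ on $\sigma\Z$. Suppose that $0<\sigma<1/(4B)$, or that $\sigma=1/(4B)$ and $F,G\in PW_B^2$. Then $|F|=|G|$ on $\R$.
\end{lemma}
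\begin{proof}
Let $u=FF^*-GG^*$. In the second case $u\in PW_{2B}^2$, so $u=0$ by Shannon's sampling theorem. In the first case we apply that theorem to $u(x)\sin(2\pi\varepsilon x)/x\in PW^2_{2B+\varepsilon}$, where $\varepsilon=1/(2\sigma)-2B$.
\end{proof}

The next lemma is a routine consequence of the Poisson--Jensen formula.

\begin{lemma}\label{lem:jensen}
Let $P$ be entire, with $|P|\le1$ on $\Delta(c,R)$ and $P(c)\ne0$. Then
\[
\int_{\Delta(c,R/2)}\Bigl(\Bigl|\frac{P'}{P}\Bigr|+\frac1R\log\frac1{|P|}\Bigr)dA\le5\pi R\log\frac1{|P(c)|}.
\]
\end{lemma}
\begin{proof}
By scaling, assume $c=0$ and $R=1$. Let $w_k$ be the zeros of $P$ in the unit disc, with multiplicity, and let $M=-\frac1{2\pi}\int_0^{2\pi}\log|P(e^{it})|\,dt\ge0$. Jensen's formula reads
\[
\log\frac1{|P(0)|}=M+\sum_k\log\frac1{|w_k|}.
\]
Differentiating the Poisson--Jensen formula gives
\[
\frac{P'(z)}{P(z)}=\frac1{2\pi}\int_0^{2\pi}\frac{2e^{it}\log|P(e^{it})|}{(e^{it}-z)^2}\,dt+\sum_k\frac{1-|w_k|^2}{(z-w_k)(1-\bar w_kz)}.
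\]
For $|z|<1/2$, the modulus of the right side is at most
\[
8M+4\sum_k\frac{\log(1/|w_k|)}{|z-w_k|}.
\]
Since $\int_{\Delta(0,1/2)}|z-w|^{-1}dA(z)\le\pi$ for every $w$, the integral of $|P'/P|$ is at most $4\pi\log(1/|P(0)|)$. The function $\log(1/|P|)$ is superharmonic, so its integral is at most $\frac\pi4\log(1/|P(0)|)$.
\end{proof}

Analyticity of the filters enters through the following continuity property. Its proof is P\'olya's representation by the Borel transform \cite[Chapter 5]{Boas}.

\begin{lemma}\label{lem:continuity}
Let $m$ be analytic on $I$. There is $\rho>0$ with the following property. Suppose that $\widehat{H_n}$ and $\widehat H$ are distributions supported in $I$, that $H_n\to H$ pointwise on $\C$, and that
\[
|H_n(z)|\le Ce^{\rho|z|}E_I(z),\qquad z\in\C,
\]
with $C$ independent of $n$. Then $\Cv_mH_n(0)\to\Cv_mH(0)$.
\end{lemma}
\begin{proof}
Choose $\rho$ so that $m$ is holomorphic near the closed rectangle $I+[-\rho,\rho]+i[-\rho,\rho]$, and let $\Gamma$ be its boundary. To each side we can assign $u\in\{\pm1,\pm i\}$ such that $\operatorname{Re}(iu(\zeta-\xi))\ge\rho$ for all $\zeta$ on that side and all $\xi\in I$. Cauchy's formula gives
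\[
m(\xi)=\frac1{2\pi i}\int_\Gamma\frac{m(\zeta)}{\zeta-\xi}\,d\zeta=\int_\Gamma u\,m(\zeta)\int_0^\infty e^{-2\pi iu\zeta t}e_\xi(ut)\,dt\,d\zeta.
\]
The integrals and all their $\xi$-derivatives converge uniformly for real $\xi$ within $\rho/2$ of $I$. We may therefore apply the distribution $\widehat{H_n}$ under the integral signs:
\[
\Cv_mH_n(0)=\int_\Gamma u\,m(\zeta)\int_0^\infty e^{-2\pi iu\zeta t}H_n(ut)\,dt\,d\zeta.
\]
The same formula holds for $H$. Since $|e^{-2\pi iu\zeta t}|E_I(ut)\le e^{-2\pi\rho t}$, dominated convergence applies.
\end{proof}

Finally, we record two earlier theorems. They are used only for comparison.

\begin{proposition}[{\cite[Theorem 16]{ABW}}]\label{prop:ABW}
Let $\psi\in L^1(\R)$ be such that $\xi^{-n}\widehat\psi(\xi)$ has a finite nonzero limit at $0$ for some $n\in\mathbb N$, and let $a_k>0$ tend to $0$. If real-valued $f,g\in PW_B^2$ satisfy $|\W_\psi f(b,a_k)|=|\W_\psi g(b,a_k)|$ for all $k$ and all $b\in(4B)^{-1}\Z$, then $f=\pm g$.
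\end{proposition}

The companion wavelet $h_{a,w}$ of \cite{LNWZ} depends on $a>0$ and $w\in\R\setminus\{0\}$. Taking the Fourier transform of its definition, one finds
\begin{equation}\label{eq:companion}
\widehat{h_{a,w}}(\xi)=a^{1/2}e^{-\pi w^2}e^{(2\pi)^{3/2}aw\xi}\,\widehat\psi(a\xi).
\end{equation}

\begin{proposition}[{\cite[Theorem 4.4]{LNWZ}}]\label{prop:LNWZ}
If $f,g\in PW_B^2$ satisfy
\[
|\W_\psi f(b,a)|=|\W_\psi g(b,a)|,\qquad|\W_{h_{a,w}}f(b,1)|=|\W_{h_{a,w}}g(b,1)|
\]
for all $b\in(4B)^{-1}\Z$, then $f\sim g$.
\end{proposition}

\section{Analytic Convolution Measurements}

In this section we show that two inequivalent signals with the same convolution magnitudes force a scalar relation between the filters. We begin by locating the lower end of the spectrum of a Wronskian.

\begin{lemma}\label{lem:wronskian}
Let $X,Y\in PW_I^\infty$ be linearly independent, and suppose that $\alpha(Z)=\alpha$ for every nonzero $Z$ in their span. Then $U=XY'-X'Y$ is nonzero and $\alpha(U)=2\alpha$.
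\end{lemma}
\begin{proof}
We have $U\ne0$ because $Y/X$ is not constant. The spectra of $XY'$ and $X'Y$ lie in $[2\alpha,\infty)$, so $\alpha(U)\ge2\alpha$. Suppose the inequality is strict. Choose $\theta$ for which the limit in Proposition~\ref{prop:growth}(ii) exists for $X$. Then $X(re^{i\theta})\ne0$ for large $r$, and $(Y/X)'=U/X^2$ decays exponentially along this ray. Hence $Y/X$ converges exponentially fast along the ray to a constant $\lambda$. Proposition~\ref{prop:growth}(ii) now gives $\alpha(Y-\lambda X)>\alpha$, a contradiction.
\end{proof}

The next lemma is the main analytic step. Part (b) does not follow from part (a), because the two products in the Wronskian may almost cancel.

\begin{lemma}[Simultaneous asymptotics]\label{lem:points}
Let $\mathcal G$ be a finite set of nonzero bounded bandlimited functions. There are points $z_n\in\C$, at which no member of $\mathcal G$ vanishes, such that the following holds for every compact interval $I$ and every $m$ analytic on $I$.\\
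(a) If $F\in\mathcal G\cap PW_I^\infty$, then
\[
\frac{\Cv_mF(z_n)}{F(z_n)}\longrightarrow m(\alpha(F)).
\]
(b) Let $X,Y\in\mathcal G\cap PW_I^\infty$ and $U=XY'-X'Y\in\mathcal G$. If $\alpha(X)=\alpha(Y)=\alpha$ and $\alpha(U)=2\alpha$, then
\[
\frac{X(z_n)\,\Cv_mY(z_n)-Y(z_n)\,\Cv_mX(z_n)}{U(z_n)}\longrightarrow\frac{m'(\alpha)}{2\pi i}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: choice of the points.}
For $F\in\mathcal G$, put $P_F=e_{-\alpha(F)}F/\|F\|_\infty$. By \eqref{eq:growth}, $|P_F|\le1$ in the upper half-plane. Fix $\theta$ such that the limit in Proposition~\ref{prop:growth}(ii) exists for all $F\in\mathcal G$, and let $c_n=ne^{i\theta}/\sin\theta$. Then $\operatorname{Im}c_n=n$ and $\log|P_F(c_n)|=o(n)$. Define
\[
\varphi_n=\mathbf 1_{\Delta(c_n,n/2)}\sum_{F\in\mathcal G}\Bigl(\Bigl|\frac{P_F'}{P_F}\Bigr|+\frac1n\log\frac1{|P_F|}\Bigr)\ge0.
\]
Lemma~\ref{lem:jensen} gives $\int\varphi_n\,dA=o(n^2)$. Choose positive $\varepsilon_n\to0$ such that $\varepsilon_n^{-1}\int\varphi_n\,dA=o(n^2)$. By the weak type $(1,1)$ inequality, the Hardy--Littlewood maximal function of $\varphi_n$ exceeds $\varepsilon_n$ only on a set of area $o(n^2)$. For large $n$ we can thus pick $z_n\in\Delta(c_n,n/4)$, not a zero of any $F\in\mathcal G$, such that
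\[
A_n(s):=\int_{\Delta(z_n,s)}\varphi_n\,dA\le\pi\varepsilon_ns^2\qquad\text{for all }s>0.
\]
As $\varphi_n$ is continuous at $z_n$, we get $\varphi_n(z_n)\le\varepsilon_n$. In particular,
\begin{equation}\label{eq:lower}
|F(z_n)|\ge e^{-\varepsilon_nn}\,\|F\|_\infty\,|e_{\alpha(F)}(z_n)|,\qquad F\in\mathcal G.
\end{equation}
Put $\Lambda_n(r,t)=\int_0^r\varphi_n(z_n+se^{it})\,ds$. Polar coordinates and Fubini's theorem give
\begin{equation}\label{eq:mean}
\int_0^{2\pi}\Lambda_n(r,t)\,dt=\frac{A_n(r)}r+\int_0^r\frac{A_n(s)}{s^2}\,ds\le2\pi\varepsilon_nr.
\end{equation}

\emph{Step 2: local estimates.}
Let $p_{F,n}(z)=P_F(z_n+z)/P_F(z_n)$, so that
\begin{equation}\label{eq:factor}
F(z_n+z)=F(z_n)\,e_{\alpha(F)}(z)\,p_{F,n}(z).
\end{equation}
For fixed $n$, call $t\in[0,2\pi)$ regular if no $F\in\mathcal G$ vanishes on the segment from $z_n$ to $z_n+\frac n4e^{it}$. All but finitely many $t$ are regular. For such $t$, integration of $P_F'/P_F$ yields the two-sided bound
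\begin{equation}\label{eq:ray}
\bigl|\log|p_{F,n}(se^{it})|\bigr|\le\Lambda_n(r,t),\qquad0\le s\le r\le n/4.
\end{equation}

We shall use the following observation twice. Suppose that $q_n$ are entire functions with
\begin{equation}\label{eq:q-hyp}
q_n(0)=1,\qquad\log|q_n(re^{it})|\le4\Lambda_n(r,t)
\end{equation}
for $0<r\le n/4$ and all regular $t$. Then
\begin{equation}\label{eq:q-concl}
|q_n(z)|\le e^{24\varepsilon_n|z|}\quad(|z|\le n/8),\qquad q_n\to1\ \text{locally uniformly}.
\end{equation}
Indeed, $\log|q_n(z)|$ is at most the Poisson integral of $\log|q_n|$ over the circle of radius $r=2|z|$. The Poisson kernel is at most $3$ there, so \eqref{eq:mean} gives the bound. By Montel's theorem, every subsequence has a further subsequence converging locally uniformly to an entire $q$ with $|q|\le1$ and $q(0)=1$. Liouville's theorem gives $q=1$.

\emph{Step 3: proof of (a).}
Let $H_n(z)=F(z_n+z)/F(z_n)$, which has spectrum in $I$. By \eqref{eq:ray}, the functions $q_n=p_{F,n}$ satisfy \eqref{eq:q-hyp}. Hence $H_n\to e_{\alpha(F)}$, and
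\[
|H_n(z)|\le e^{24\varepsilon_n|z|}E_I(z)
\]
for $|z|\le n/8$. The same bound holds for $|z|>n/8$, because \eqref{eq:growth} and \eqref{eq:lower} give $|H_n(z)|\le e^{\varepsilon_nn}E_I(z)$. Lemma~\ref{lem:continuity} therefore applies for large $n$, and
\[
\frac{\Cv_mF(z_n)}{F(z_n)}=\Cv_mH_n(0)\longrightarrow\Cv_me_{\alpha(F)}(0)=m(\alpha(F)).
\]

\emph{Step 4: proof of (b).}
The function
\[
K_n(z)=\frac{X(z_n)Y(z_n+z)-Y(z_n)X(z_n+z)}{U(z_n)}
\]
has spectrum in $I$, and the quotient in (b) equals $\Cv_mK_n(0)$. Since $K_n(0)=0$ and $K_n'(0)=1$, we can write $K_n(z)=ze_\alpha(z)q_n(z)$ with $q_n$ entire and $q_n(0)=1$.

Let $z=re^{it}$ with $t$ regular and $0<r\le n/4$. From $(Y/X)'=U/X^2$ we obtain
\[
K_n(z)=\frac{X(z_n)X(z_n+z)}{U(z_n)}\int_0^z\frac{U(z_n+\zeta)}{X(z_n+\zeta)^2}\,d\zeta.
\]
Now insert \eqref{eq:factor}. The exponentials under the integral cancel because $\alpha(U)=2\alpha$, and we are left with
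\[
q_n(z)=p_{X,n}(z)\int_0^1\frac{p_{U,n}(sz)}{p_{X,n}(sz)^2}\,ds.
\]
By \eqref{eq:ray}, condition \eqref{eq:q-hyp} holds. Thus \eqref{eq:q-concl} gives $K_n(z)\to K(z):=ze_\alpha(z)$, together with a bound for $|z|\le n/8$. For the remaining $z$ we use \eqref{eq:growth}, \eqref{eq:lower} and again $\alpha(U)=2\alpha$:
\[
|K_n(z)|\le Ce^{\varepsilon_nn}E_I(z),\qquad C=\frac{2\|X\|_\infty\|Y\|_\infty}{\|U\|_\infty}.
\]
Altogether, $|K_n(z)|\le(C+|z|)e^{24\varepsilon_n|z|}E_I(z)$ on $\C$. Lemma~\ref{lem:continuity} applies for large $n$ and gives $\Cv_mK_n(0)\to\Cv_mK(0)$. Since $K=(2\pi i)^{-1}\partial_\xi e_\xi|_{\xi=\alpha}$, the limit is $m'(\alpha)/(2\pi i)$.
\end{proof}

We can now derive the relation between the filters. Only three real numbers depending on the signals appear in it.

\begin{theorem}\label{thm:filters}
Let $m_1,\dots,m_N$ be analytic and zero-free on $I$. Let $F,G\in PW_I^\infty$ satisfy $F\not\sim G$ and
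\[
|\Cv_{m_j}F|=|\Cv_{m_j}G|\quad\text{on }\R,\qquad j=1,\dots,N.
\]
Let $[\alpha,\beta]$ be the smallest interval containing the spectra of $F$ and $G$. Then $\alpha<\beta$, and there is $\tau\in[0,\beta-\alpha]$ such that the quantity
\begin{equation}\label{eq:J}
J(m)=\int_0^1\bigl[\ell_m(\alpha+s\tau)+\ell_m(\beta-s\tau)\bigr]\,ds
\end{equation}
satisfies $J(m_1)=\dots=J(m_N)$.
\end{theorem}
\begin{proof}
Replace $F$, $G$ and $m_j$ by $\Cv_{m_1}F$, $\Cv_{m_1}G$ and $m_j/m_1$. This preserves the hypotheses and the spectra, and $J(m_j/m_1)=J(m_j)-J(m_1)$. We may thus assume $m_1=1$, and we must find $\tau$ such that $J(m)=0$ for every $m\in\{m_1,\dots,m_N\}$.

Since $|F|=|G|$ and $F\not\sim G$, the space $V=\operatorname{span}\{F,G\}$ has dimension two. A bounded function with spectrum $\{\alpha\}$ is a multiple of $e_\alpha$, so $\alpha<\beta$. Let $V^*=\operatorname{span}\{F^*,G^*\}$, and let $Z\mapsto\widetilde Z$ be the complex \emph{linear} bijection from $V$ to $V^*$ with
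\[
\widetilde F=G^*,\qquad\widetilde G=F^*.
\]
Put $m^\sharp(\xi)=\overline{m(-\bar\xi)}$. This function is analytic on $-I$, and $(\Cv_mF)^*=\Cv_{m^\sharp}F^*$. We claim that, for all $X,Y\in V$,
\begin{equation}\label{eq:bilinear}
\Cv_mX\cdot\Cv_{m^\sharp}\widetilde Y=\Cv_mY\cdot\Cv_{m^\sharp}\widetilde X\quad\text{on }\C.
\end{equation}
The difference of the two sides is bilinear and alternating in $(X,Y)$, so it is enough to check $(X,Y)=(F,G)$. For this pair it is an entire function equal to $|\Cv_mF|^2-|\Cv_mG|^2=0$ on $\R$. This proves the claim. Taking $m=1$, we get
\begin{equation}\label{eq:plain}
X\widetilde Y=Y\widetilde X.
\end{equation}

By \eqref{eq:plain} and Titchmarsh's formula, $\alpha(\widetilde Z)-\alpha(Z)$ is the same for all nonzero $Z\in V$. The minimum of $\alpha(Z)$ is $\alpha$, and the minimum of $\alpha(\widetilde Z)$ is $-\beta$. Therefore
\begin{equation}\label{eq:edges}
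\alpha(\widetilde Z)=\alpha(Z)-\alpha-\beta.
\end{equation}
For nonzero $Z\in V$, write $Q_Z=\Cv_mZ/Z$ and $R_Z=\Cv_{m^\sharp}\widetilde Z/\widetilde Z$. Dividing \eqref{eq:bilinear} by \eqref{eq:plain} gives
\begin{equation}\label{eq:QR}
Q_XR_Y=Q_YR_X.
\end{equation}
We distinguish two cases. Neither the case nor the resulting $\tau$ depends on $m$.

\emph{Case 1: some nonzero $Y\in V$ has $\alpha(Y)=\alpha+\tau$ with $\tau>0$.}
Clearly $\tau\le\beta-\alpha$. Choose $X\in V$ with $\alpha(X)=\alpha$. By \eqref{eq:edges}, $\alpha(\widetilde X)=-\beta$ and $\alpha(\widetilde Y)=-\beta+\tau$. Apply Lemma~\ref{lem:points}(a) with $\mathcal G=\{X,Y,\widetilde X,\widetilde Y\}$. Evaluating \eqref{eq:QR} at $z_n$ and passing to the limit, we obtain
\[
m(\alpha)\,\overline{m(\beta-\tau)}=m(\alpha+\tau)\,\overline{m(\beta)}.
\]
Consequently,
\[
\tau J(m)=\log\Bigl|\frac{m(\alpha+\tau)\,m(\beta)}{m(\alpha)\,m(\beta-\tau)}\Bigr|=0.
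\]

\emph{Case 2: $\alpha(Z)=\alpha$ for every nonzero $Z\in V$.}
We take $\tau=0$. By \eqref{eq:edges}, the spectrum of every nonzero member of $V^*$ starts at $-\beta$. Let $X,Y$ be a basis of $V$, and put
\[
U_1=XY'-X'Y,\qquad U_2=\widetilde X(\widetilde Y)'-(\widetilde X)'\widetilde Y.
\]
Lemma~\ref{lem:wronskian} gives $\alpha(U_1)=2\alpha$ and $\alpha(U_2)=-2\beta$. By \eqref{eq:plain} we have $Y/X=\widetilde Y/\widetilde X$, and logarithmic differentiation yields
\[
\omega:=\frac{U_1}{XY}=\frac{U_2}{\widetilde X\widetilde Y}.
\]
Subtracting $Q_XR_X$ from both sides of \eqref{eq:QR} and dividing by $\omega$, we get
\[
Q_X\,\frac{\widetilde X\,\Cv_{m^\sharp}\widetilde Y-\widetilde Y\,\Cv_{m^\sharp}\widetilde X}{U_2}=R_X\,\frac{X\,\Cv_mY-Y\,\Cv_mX}{U_1}.
\]
Apply both parts of Lemma~\ref{lem:points} with $\mathcal G=\{X,Y,\widetilde X,\widetilde Y,U_1,U_2\}$. In the limit,
\[
m(\alpha)\,(m^\sharp)'(-\beta)=m^\sharp(-\beta)\,m'(\alpha).
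\]
Since $m^\sharp(-\beta)=\overline{m(\beta)}$ and $(m^\sharp)'(-\beta)=-\overline{m'(\beta)}$, this says
\[
\frac{m'(\alpha)}{m(\alpha)}+\overline{\Bigl(\frac{m'(\beta)}{m(\beta)}\Bigr)}=0.
\]
The real part of this identity is $J(m)=0$.
\end{proof}

\begin{corollary}\label{cor:two}
Let $m_1,m_2$ be analytic and zero-free on $I$. Suppose that $(\log|m_2/m_1|)'$ does not change sign on $I$ and has at most one zero there. If $F,G\in PW_I^\infty$ satisfy $|\Cv_{m_j}F|=|\Cv_{m_j}G|$ on $\R$ for $j=1,2$, then $F\sim G$.
\end{corollary}
\begin{proof}
Otherwise Theorem~\ref{thm:filters} gives $J(m_2/m_1)=0$. But the integrand in \eqref{eq:J} is continuous and of one sign, and it is nonzero at $s=0$ because $\alpha\ne\beta$.
\end{proof}

\section{Morlet Measurements at Two or Three Scales}

We start by removing the zero of $\widehat\psi$ at the origin. By \eqref{eq:morlet}, the function $\mu(\xi)=\widehat\psi(\xi)/\xi$ is entire, and it is positive on $\R$. Put $\mu_a(\xi)=\mu(a\xi)$. The map $f\mapsto\W_\psi f(\cdot,a)$ is a convolution with multiplier $a^{1/2}\widehat\psi(a\xi)=a^{3/2}\xi\mu_a(\xi)$. Hence, for bounded bandlimited $f$,
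\begin{equation}\label{eq:representation}
\W_\psi f(\cdot,a)=\frac{a^{3/2}}{2\pi i}\,\Cv_{\mu_a}f'.
\end{equation}
The dependence of $\ell_{\mu_a}$ on the scale is governed by the smooth function
\[
\kappa(y)=\frac{d}{dy}\,\frac{y}{1-e^{-y}}.
\]
Indeed, $\ell_{\mu_a}(\xi)=a\ell_\mu(a\xi)$, so $\partial_a\ell_{\mu_a}(\xi)$ is the derivative at $x=a\xi$ of
\[
x\ell_\mu(x)=-4\pi^2x^2+\frac{2\pi t_0x}{1-e^{-2\pi t_0x}}-1.
\]
That is,
\begin{equation}\label{eq:da}
\partial_a\ell_{\mu_a}(\xi)=-8\pi^2a\xi+2\pi t_0\,\kappa(2\pi t_0a\xi).
\end{equation}

\begin{lemma}\label{lem:kappa}
The function $\kappa$ is strictly increasing, and for all $y\in\R$,
\[
0<\kappa(y)<1,\qquad\kappa(y)+\kappa(-y)=1,\qquad y\kappa'(y)<\kappa(y).
\]
Consequently, for every $\xi\in\R$, the function $a\mapsto a^{-1}\partial_a\ell_{\mu_a}(\xi)$ is strictly decreasing on $(0,\infty)$.
\end{lemma}
\begin{proof}
With $v=y/2$ we have $y/(1-e^{-y})=v+v\coth v$. Thus
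\[
\kappa(y)=\frac12\Bigl(1+\coth v-\frac v{\sinh^2v}\Bigr),\qquad\kappa'(y)=\frac{v\coth v-1}{2\sinh^2v}>0,
\]
with the values $1/2$ and $1/6$ at $y=0$. The first formula gives the symmetry and the limits $0$ and $1$ at $-\infty$ and $+\infty$. The inequality $y\kappa'(y)<\kappa(y)$ is now clear for $y\le0$. For $y>0$ we use
\[
v\coth v-1=\sum_{k\ge1}\frac{2v^2}{v^2+\pi^2k^2}\le\frac{v^2}3,\qquad\sinh^2v\ge v^2+\frac{v^4}3>v^3.
\]
These give $y\kappa'(y)<1/3<\kappa(y)$. Finally, \eqref{eq:da} shows that, with $y=2\pi t_0a\xi$,
\[
\partial_a\bigl(a^{-1}\partial_a\ell_{\mu_a}(\xi)\bigr)=2\pi t_0a^{-2}\bigl(y\kappa'(y)-\kappa(y)\bigr)<0.\qedhere
\]
\end{proof}

For two scales $0<a_1<a_2$, we set
\begin{equation}\label{eq:delta}
\delta=\frac{t_0}{2\pi(a_1+a_2)},\qquad d=\Bigl(\log\frac{\mu_{a_2}}{\mu_{a_1}}\Bigr)'.
\end{equation}

\begin{lemma}[The two-scale threshold]\label{lem:threshold}
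The function $d$ has exactly one real zero $B_*=B_*(a_1,a_2)$, and $\delta/2<B_*<\delta$. It is positive to the left of $B_*$ and negative to the right. Moreover, $d(\xi)+d(\eta)>0$ whenever $\xi+\eta\le\delta$.
\end{lemma}
\begin{proof}
Integrating \eqref{eq:da} in $a$ gives
\[
d(\xi)=2\pi t_0\int_{a_1}^{a_2}\Bigl(\kappa(2\pi t_0a\xi)-\frac\xi\delta\Bigr)da.
\]
Hence $d>0$ on $(-\infty,0]$. By Lemma~\ref{lem:kappa}, $\kappa(y)/y$ is strictly decreasing for $y>0$, so $d(\xi)/\xi$ is strictly decreasing for $\xi>0$. Since $1/2<\kappa<1$ on $(0,\infty)$, we have $d(\delta/2)>0>d(\delta)$. This proves the statements about $B_*$.

For the last assertion it suffices to show that
\[
\kappa(2\pi t_0a\xi)+\kappa(2\pi t_0a\eta)>\frac{\xi+\eta}\delta.
\]
This is clear if $\xi+\eta\le0$. If $0<\xi+\eta\le\delta$, the left side exceeds $\kappa(2\pi t_0a\xi)+\kappa(-2\pi t_0a\xi)=1$.
\end{proof}

Combining these lemmas with Theorem~\ref{thm:filters} gives the unsampled form of our result.

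\begin{lemma}\label{lem:unsampled}
Let $f,g$ be bounded and bandlimited, with $f'\not\sim g'$. Let $[\alpha,\beta]$ be the smallest interval containing the spectra of $f'$ and $g'$. Then the identity
\[
|\W_\psi f(\cdot,a)|=|\W_\psi g(\cdot,a)|\quad\text{on }\R
\]
holds for at most two scales $a>0$. If it holds for $a_1<a_2$, then
\begin{equation}\label{eq:necessary}
\alpha<B_*<\beta\qquad\text{and}\qquad\alpha+\beta>\delta.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:representation}, Theorem~\ref{thm:filters} applies to $F=f'$, $G=g'$ and the filters $\mu_a$ at the scales in question. Suppose there are three such scales. With $\tau$ given by that theorem, the smooth function $j(a)=J(\mu_a)$ takes one value three times. By Rolle's theorem, $j'$ has two positive zeros. This is impossible, since $j'(a)/a$ is strictly decreasing by \eqref{eq:J} and Lemma~\ref{lem:kappa}.

Now suppose the identity holds for $a_1<a_2$. If $B_*\notin(\alpha,\beta)$, then Lemma~\ref{lem:threshold} and Corollary~\ref{cor:two}, with $I=[\alpha,\beta]$, give $f'\sim g'$, a contradiction. Furthermore, Theorem~\ref{thm:filters} provides $\tau$ with
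\[
\int_0^1\bigl[d(\alpha+s\tau)+d(\beta-s\tau)\bigr]\,ds=0.
\]
The two arguments of $d$ always add up to $\alpha+\beta$. By Lemma~\ref{lem:threshold}, this forces $\alpha+\beta>\delta$.
\end{proof}

We are ready for the main theorem. The numbers $\delta$ and $B_*$ are those of \eqref{eq:delta} and Lemma~\ref{lem:threshold}.

\begin{theorem}\label{thm:main}
Let $B>0$, $t_0>0$ and $f,g\in PW_B^2$. Let $S\subset(0,\infty)$ satisfy one of the following conditions:\\
(a) $S$ consists of three distinct scales;\\
(b) $S=\{a_1,a_2\}$ with $a_1<a_2$ and $B\le B_*$, which holds in particular when $a_1+a_2\le t_0/(4\pi B)$;\\
(c) $S=\{a_1,a_2\}$ with $a_1<a_2$, and the spectrum of $f$ meets $[-B,-B+\delta]$.\\
Then the following are equivalent:\\
(i) $f\sim g$;\\
(ii) $|\W_\psi f(b,a)|=|\W_\psi g(b,a)|$ for all $b\in\frac1{4B}\Z$ and $a\in S$.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) follows from linearity.

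(ii)$\Rightarrow$(i). The functions $\W_\psi f(\cdot,a)$ and $\W_\psi g(\cdot,a)$ belong to $PW_B^2$. By Lemma~\ref{lem:sampling}, their moduli agree on $\R$ for every $a\in S$. Suppose $f\not\sim g$. Since $L^2(\R)$ contains no nonzero constant, $f'\not\sim g'$, and Lemma~\ref{lem:unsampled} applies with $[\alpha,\beta]\subset[-B,B]$. It excludes (a) at once. Under (b) we have $\beta\le B\le B_*$, which contradicts \eqref{eq:necessary}. Under (c) we have $\alpha\le-B+\delta$, because $f$ and $f'$ have the same spectrum. Then $\alpha+\beta\le\delta$, which again contradicts \eqref{eq:necessary}.

The particular case in (b) is $B\le\delta/2$, and $\delta/2<B_*$ by Lemma~\ref{lem:threshold}.
\end{proof}

\begin{remark}
Condition (c) places no restriction on $g$. Thus, for any two scales, the signals that are not determined within $PW_B^2$ all have $\widehat f=0$ on $[-B,-B+\delta]$. They lie in a closed subspace of infinite codimension.

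Under (a), it is enough that the spectra of $f$ and $g$ each lie in some interval of length $2B$. The intervals may be different and unknown, since the squared moduli still have spectrum in $[-2B,2B]$.
\end{remark}

We next examine the hypotheses. The second example below adapts the Gabor counterexamples of Alaifari and Wellershoff \cite{AW}.

\begin{proposition}\label{prop:negative}
(i) For all $a,B>0$ there are $f\not\sim g$ in $PW_B^2$ with $|\W_\psi f|=|\W_\psi g|$ on $\R\times\{a\}$.\\
(ii) Let $S\subset(0,\infty)$ be a finite set whose elements have rational ratios. There are Schwartz functions $f\not\sim g$ with $|\W_\psi f|=|\W_\psi g|$ on $\R\times S$.
\end{proposition}
\begin{proof}
(i) Take a nonzero $u\in C_c^\infty(0,B/2)$, and define
\[
\widehat f(\xi)=\frac{u(\xi)}{\widehat\psi(a\xi)},\qquad\widehat g(\xi)=\frac{u(\xi-B/2)}{\widehat\psi(a\xi)}.
\]
The spectra are disjoint, and $\W_\psi g(b,a)=e^{\pi iBb}\,\W_\psi f(b,a)$.

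(ii) Fix $a_1\in S$ and let $\widehat\phi(\xi)=e^{-2\pi^2a_1^2\xi^2}$. With $s^2=a^2+a_1^2$, a Gaussian integral gives
\[
\W_\psi\phi(b,a)=e^{-b^2/(2s^2)}\Pi_a(b),\qquad\Pi_a(b)=C_a\bigl(e^{t_0^2a^2/(2s^2)}e^{it_0ab/s^2}-1\bigr),
\]
where $C_a$ is a constant. For $a\in S$ the frequencies $t_0a/s^2$ are rational multiples of $t_0/a_1$, so the functions $\Pi_a$ have a common period $L>0$. The functions $f_\pm=\phi\pm i\phi(\cdot-L)$ are linearly independent, and
\[
\W_\psi f_\pm(b,a)=\bigl(e^{-b^2/(2s^2)}\pm ie^{-(b-L)^2/(2s^2)}\bigr)\Pi_a(b),\qquad a\in S.
\]
The modulus does not depend on the sign.
\end{proof}

So one scale is never enough, and the bandlimit cannot be removed from Theorem~\ref{thm:main}. For bounded signals, a class that includes sums of pure tones, we can describe all sets of scales that give uniqueness. A wavelet annihilates constants, so the best possible conclusion is $f'\sim g'$.

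\begin{theorem}\label{thm:bounded}
Let $B>0$, $0<\sigma<1/(4B)$ and $S\subset(0,\infty)$. The following are equivalent:\\
(i) whenever $f,g\in PW_B^\infty$ satisfy $|\W_\psi f|=|\W_\psi g|$ on $\sigma\Z\times S$, we have $f'\sim g'$;\\
(ii) $S$ has at least three elements, or $S=\{a_1,a_2\}$ with $a_1<a_2$ and $B\le B_*$.
\end{theorem}
\begin{proof}
(ii)$\Rightarrow$(i) follows from Lemmas~\ref{lem:sampling} and~\ref{lem:unsampled}.

(i)$\Rightarrow$(ii). By Proposition~\ref{prop:negative}(i), $S$ has at least two elements. Suppose that $S=\{a_1,a_2\}$ and $B>B_*$. By Lemma~\ref{lem:threshold}, the quotient $\widehat\psi(a_2\,\cdot)/\widehat\psi(a_1\,\cdot)$ has a strict maximum at $B_*$. It therefore takes equal values at two points $0<\xi<B_*<\eta<B$. Since $\W_\psi e_\xi(b,a)=a^{1/2}\widehat\psi(a\xi)e_\xi(b)$, the signals
\[
f=e_\xi/\widehat\psi(a_1\xi),\qquad g=e_\eta/\widehat\psi(a_1\eta)
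\]
have the same magnitudes at both scales, although $f'\not\sim g'$.
\end{proof}

At fine scales, the argument needs very little of the specific form of the Morlet wavelet.

\begin{theorem}\label{thm:general}
Let $\psi$ be any wavelet such that $\widehat\psi$ is real-analytic near $0$ and $|\widehat\psi|$ is not even on any neighbourhood of $0$. Near $0$, write
\[
\overline{\widehat\psi(\xi)}=\xi^n\mu(\xi),\qquad\mu(0)\ne0,\qquad\log|\mu(\xi)|=\sum_{k\ge0}\lambda_k\xi^k,
\]
and let $2r-1$ be the least odd $k$ with $\lambda_k\ne0$. There is $c=c(\psi)>0$ with the following property. If $S\subset(0,c/B]$ has $r+1$ elements and $f,g\in PW_B^2$ satisfy $|\W_\psi f|=|\W_\psi g|$ on $(4B)^{-1}\Z\times S$, then $f\sim g$.
\end{theorem}
\begin{proof}
Put $\mu_a(\xi)=\mu(a\xi)$ as before. For small $\sqrt t\,|\xi|$ we have $\ell_{\mu_{\sqrt t}}(\xi)=\sum_{k\ge1}k\lambda_kt^{k/2}\xi^{k-1}$. The terms with $k<2r-1$ are polynomials in $t$ of degree less than $r$. Hence
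\begin{equation}\label{eq:rth}
\partial_t^r\ell_{\mu_{\sqrt t}}(\xi)=t^{-1/2}\xi^{2r-2}\,\Phi(\sqrt t\,\xi),
\end{equation}
where
\[
\Phi(x)=r!\sum_{k\ge2r-1}k\lambda_k\binom{k/2}{r}x^{k-2r+1},\qquad\Phi(0)\ne0.
\]
Choose $c$ so small that these expansions hold near $[-c,c]$, with $\mu$ and $\Phi$ analytic and zero-free there.

For $a\le c/B$, the function $\W_\psi f(\cdot,a)$ equals $a^{n+1/2}(2\pi i)^{-n}\Cv_{\mu_a}f^{(n)}$, and likewise for $g$. Suppose $f\not\sim g$, so that $f^{(n)}\not\sim g^{(n)}$. By Lemma~\ref{lem:sampling} and Theorem~\ref{thm:filters}, the function $t\mapsto J(\mu_{\sqrt t})$ takes one value at $r+1$ points of $(0,c^2/B^2]$. By Rolle's theorem, its $r$th derivative has a zero there. However, by \eqref{eq:rth}, the $r$th derivative of the integrand in \eqref{eq:J} has one sign. It is nonzero at $s=0$, since $\alpha$ and $\beta$ are not both zero. This is a contradiction.
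\end{proof}

Some asymmetry is needed in Theorem~\ref{thm:general}: a real wavelet gives $f$ and $\bar f$ the same magnitudes at every scale.

\begin{remark}
Proposition~\ref{prop:LNWZ} is a special case of our results. By \eqref{eq:companion}, its two measurements are, up to constant factors, $\Cv_{m_1}f'$ and $\Cv_{m_2}f'$ with $m_1=\mu_a$ and $m_2(\xi)=e^{(2\pi)^{3/2}aw\xi}\mu_a(\xi)$. Here $(\log|m_2/m_1|)'$ is a nonzero constant, so Lemma~\ref{lem:sampling} and Corollary~\ref{cor:two} apply. The exponential may be replaced by any analytic zero-free factor whose modulus has a nonvanishing derivative on $[-B,B]$.
\end{remark}

\begin{remark}
The table compares the Morlet results for $PW_B^2$. The last column counts samples per unit length.
\begin{center}
\small
\begin{tabular}{llll}
\hline
Result & Signals & Measurements & Density\\
\hline
Proposition~\ref{prop:ABW} & real & infinitely many scales & $\infty$\\
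Proposition~\ref{prop:LNWZ} & complex & one scale and a companion & $8B$\\
Theorem~\ref{thm:main}(a) & complex & any three scales & $12B$\\
Theorem~\ref{thm:main}(b) & complex & two scales with $B\le B_*$ & $8B$\\
Theorem~\ref{thm:main}(c) & open dense set & any two scales & $8B$\\
\hline
\end{tabular}
\end{center}
Condition (b) can be met for every $B$ and $t_0$ by choosing the scales small enough. The companion wavelet can therefore be dropped without increasing the number of samples.
\end{remark}

\section{Conclusion}

We have shown that Morlet magnitudes alone, sampled at twice the Nyquist rate, determine complex bandlimited signals up to a global phase. Any three scales suffice, two scales suffice up to the bandwidth $B_*$, and one scale never does. The proof reduces the problem to a scalar relation between the filters, and it applies to general analytic filters.

Two questions remain open here. For $B>B_*$, two scales fail on $PW_B^\infty$ and succeed on an open dense subset of $PW_B^2$, but we do not know whether they succeed on all of $PW_B^2$. Also, our argument gives no quantitative stability estimate.

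\end{document}
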